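\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Asymptotically optimal approximation errors\\ for online sparsification on a fixed budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online sparsification keeps a kernel model small by retaining a dictionary of samples. Honeine proved that if $k$ atoms approximate each of $n$ samples within $\epsilon$, then they approximate a feature with coefficient vector $\balpha$ with quadratic error at most $(n-k)\epsilon^2\|\balpha\|^2$. In this paper, we study a randomized criterion that reads the samples once, keeps at most $m$ atoms, and needs no threshold. For every stream, at every instant and for every feature, its expected quadratic error is at most $(1+o(1))\,T_k\|\balpha\|^2/m$ as $m/k$ grows, where $T_k\le(n-k)\epsilon^2$ is the sum of the eigenvalues of the Gram matrix beyond the $k$-th. This matches offline volume sampling, and the leading constant cannot be lowered by any selection of $m$ samples. In particular, the expected error carries none of the logarithmic factors found in earlier one-pass guarantees. We also bound the error on all features simultaneously, and we apply the results to the empirical mean and to the principal axes.
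\end{abstract}

\begin{IEEEkeywords}
Sparse approximation, kernel-based methods, online learning, sparsification criteria, fixed budget, ridge leverage scores, Gram matrix, kernel principal component analysis.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{D}{ata streams} are a difficult setting for kernel machines, since the feature to be estimated has one coefficient per observed sample \cite{Representer}. The usual remedy is to expand the feature on a small dictionary of samples, which a sparsification criterion updates at each instant. The classical criteria compare a statistic of the incoming sample with a threshold. They are the distance \cite{Platt}, approximation \cite{Csato,Engel}, coherence \cite{Richard} and Babel \cite{Fan} criteria. Honeine analyzed the four of them together, and bounded the resulting error on any feature \cite[Theorems~7 and~8]{Honeine}. His bound is the worst quadratic error on one sample, multiplied by the number of discarded samples and by the quadratic norm of the coefficients.

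Later work replaced the worst sample by the spectrum of the Gram matrix, mostly through ridge leverage scores \cite{Alaoui}. Cohen, Musco and Musco \cite{CMM} select $O(k\log k+k/\varepsilon)$ samples in one pass, whose span contains a rank-$k$ approximation within a factor $1+\varepsilon$ of the best one. Their method requires explicit coordinates. For kernels, the reference one-pass method is SQUEAK, due to Calandriello, Lazaric and Valko \cite{SQUEAK}; see also \cite{KORS}. Its error level is fixed beforehand, and its guaranteed dictionary size exceeds the effective dimension by a factor that is logarithmic in the length of the stream. Logarithmic oversampling also appears in the general analysis of resparsification \cite{KPPS} and in recent work on adaptive streams \cite{Book}. For graphs, it has been reduced to a power of an iterated logarithm \cite{CWXZ}.

More is known when the restrictions of online kernel learning are lifted. Let $T_k$ be the sum of the eigenvalues of the Gram matrix beyond the $k$-th. Volume sampling \cite{DRVW} draws $m$ atoms with which a feature with coefficient vector $\balpha$ has expected quadratic error at most $T_k\|\balpha\|^2/(m-k)$, as follows from the formulas in \cite{GS,Belhadji}. However, it needs access to all the samples. Frequent Directions \cite{FD} reaches the same accuracy in one pass, but it stores linear combinations of all past samples, so the kernel model is not sparse. We know of no earlier criterion that attains this accuracy in one pass while storing no sample outside its dictionary.

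This paper provides such a criterion. For $k\ge1$ and $m/k$ large enough, its expected quadratic error on any feature is at most
\begin{equation}\label{eq:headline}
\Big(1+O\big((k/m)^{1/3}\big)\Big)\,\frac{T_k}{m}\,\|\balpha\|^2 ,
\end{equation}
whatever the kernel, the length of the stream and the order of the samples. On the one hand, \eqref{eq:headline} improves the bound of \cite{Honeine} for $k$ atoms by a factor of order at least $m$, and it applies as soon as $m$ is a large enough constant multiple of $k$. On the other hand, no selection of $m$ samples can guarantee less than $T_k\|\balpha\|^2/m$. The criterion is assembled from known ingredients. The contribution lies in its analysis, which does not require the dictionary to be a spectral approximation of the data, and so avoids the logarithm of matrix concentration inequalities. Table~\ref{tab:overview} gives an overview.

Section~\ref{sec:setting} sets the notation and recalls the bound to be improved. Section~\ref{sec:criterion} describes the criterion, and Section~\ref{sec:weights} studies the weights that it attaches to the samples. The approximation errors are bounded in Section~\ref{sec:feature}, and Section~\ref{sec:final} discusses their scope. The main technical lemma is proved in the Appendix.

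\begin{table}[t]
\renewcommand{\arraystretch}{1.3}
\centering
\begin{tabular}{lccll}
 & One pass & Size fixed beforehand & Quadratic error divided by $\|\balpha\|^2$ & Type of guarantee\\ \hline
Threshold criteria, $k$ atoms \cite{Honeine} & $\checkmark$ & & $(n-k)\epsilon^2$, which is at least $T_k$ & all features, surely\\
SQUEAK \cite{SQUEAK} & $\checkmark$ & & $O(T_k\log n/m)$ & all features, with probability $0.99$\\
Volume sampling \cite{GS,Belhadji} & & $\checkmark$ & $T_k/(m-k)$ & each feature, in expectation\\
\textbf{Theorem~\ref{th:main}} & $\checkmark$ & $\checkmark$ & $(1+o(1))\,T_k/m$ & each feature, in expectation\\
Theorem~\ref{th:uniform} & $\checkmark$ & $\checkmark$ & $O(T_k\log m/m)$ & all features, with probability $0.99$\\
Theorem~\ref{th:lower} & & & $T_k/m$ & lower bound for any selection\\ \hline
\end{tabular}
\medskip
\caption{Overview of the bounds. In the two rows with a logarithm, $m/k$ must be at least a constant multiple of that logarithm. The row of SQUEAK assumes that its regularization is tuned with $T_k$ known.}
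\label{tab:overview}
\end{table}

\section{Kernel models and online sparsification}\label{sec:setting}

This section gives the setting, the known bound, and the questions that this bound leaves open.

\subsection{Features and dictionaries}

Let $\kappa$ be a positive definite kernel, and let $\bx_1,\bx_2,\ldots$ be an arbitrary fixed stream. We write $\varphi_j=\kappa(\bx_j,\cdot)$. At instant $n$, a feature is a function
\[
\psi=\sum_{j=1}^n\alpha_j\varphi_j ,\qquad \balpha\in\R^n .
\]
A dictionary is a subset of $\{\varphi_1,\ldots,\varphi_n\}$, whose elements are called atoms. We denote by $\cP$ the orthogonal projection onto their span. The quantity under study is $\|(I-\cP)\psi\|^2$, in the norm of the reproducing kernel Hilbert space.

All computations take place in the finite-dimensional span $\cV$ of $\varphi_1,\ldots,\varphi_n$, assumed nonzero. We therefore use matrix notation, with $\preceq$ for the semidefinite order. The Gram matrix $[\kappa(\bx_i,\bx_j)]_{i,j\le n}$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_n$, and its nonzero eigenvalues are those of $C_0=\sum_j\varphi_j\varphi_j^\top$. We set
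\[
T_k=\sum_{j>k}\lambda_j .
\]
We use Ky Fan's principle in the following form: if $C\succeq0$ and $Q$ is an orthogonal projection whose null space has dimension at most $k$, then the eigenvalues of $C$ beyond the $k$-th sum to at most $\tr(QC)$.

\subsection{Threshold criteria}

The approximation criterion discards a sample whose distance to the span of the atoms is less than $\delta$. The distance criterion does the same with the nearest line spanned by a single atom. For unit-norm kernels, the coherence criterion discards a sample if its largest absolute inner product with an atom exceeds $\gamma$, and the Babel criterion does so if the sum of these absolute inner products exceeds $\gamma$. Suppose that a criterion retains $k$ atoms, and that every sample is within $\epsilon$ of their span. Then \cite[Theorem~7]{Honeine} states that
\begin{equation}\label{eq:old}
\|(I-\cP)\psi\|^2\le(n-k)\,\epsilon^2\,\|\balpha\|^2 .
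\end{equation}

\subsection{Issues addressed in this paper}

\subsubsection*{Accumulation of small errors}
The bound \eqref{eq:old} cannot be improved without changing the criterion. Indeed, let $\bx_1$ be followed by $n-1$ copies of a sample that is discarded, and whose distance to the line spanned by $\varphi_1$ is $\epsilon$. Equality holds in \eqref{eq:old} for $\balpha=(0,1,\ldots,1)$, although two atoms would represent every feature exactly. A better criterion must account for how often a direction occurs.

\subsubsection*{Control of the memory}
A threshold, or a fixed regularization, prescribes the accuracy and leaves the size of the dictionary to the data. We prescribe the size instead, and ask that the accuracy adapt to the unknown spectrum at every instant.

\section{A fixed-budget sparsification criterion}\label{sec:criterion}

The criterion has two integer parameters, the budget $m$ and a rank parameter $d$ with $1\le d\le m$. We set
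\[
\theta=\frac{d}{m+1},\qquad \eta=\sqrt\theta .
\]
Each atom $\varphi_j$ carries a weight $w_j$. Every incoming sample enters the dictionary with weight $1$. Then the following \emph{round} is repeated for as long as the dictionary has $m+1$ atoms.
\begin{enumerate}
\item Form the weighted Gram matrix $G=[\sqrt{w_iw_j}\,\kappa(\bx_i,\bx_j)]$ of the atoms, with eigenvalues $\sigma_1\ge\cdots\ge\sigma_{m+1}$, and set
\begin{equation}\label{eq:mu}
\mu=\min_{0\le k<d}\ \frac1{d-k}\sum_{j>k}\sigma_j .
\end{equation}
\item Select an atom $i$ with the smallest score $\ell_i=[G(G+\mu I)^\dagger]_{ii}$, where $\dagger$ denotes the pseudoinverse.
\item With probability $\eta$, remove this atom. Otherwise, replace $w_i$ by $w_i/(1-\eta)$.
\end{enumerate}
We call this the \emph{budget criterion}. It stores the atoms, the incoming sample and $O(m^2)$ numbers. A sample costs at most $m+1$ kernel evaluations and, on average, at most $1/\eta$ rounds, each dominated by an eigendecomposition of order $m+1$.

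The $\ell_i$ are the ridge leverage scores of \cite{Alaoui}, computed within the dictionary as in \cite{SQUEAK}. Tying the regularization to a spectral tail is an idea of \cite{CMM}, and \eqref{eq:mu} has the form of the error bound in \cite{FD}. The third step is the mean-preserving move of the resparsification game of \cite{KPPS}. Unbiased random removal was also used for learning on a budget in \cite{BOGD}.

\section{Evolution of the weights}\label{sec:weights}

In this section, we show that a round can only modify a weight of small influence. We fix an instant $n$, an integer $0\le k<d$, and an auxiliary number $\nu>0$ that will tend to zero.

As in \cite{KPPS}, we give weight $1$ to the samples that have not yet arrived, and weight $0$ to the removed ones. The state is then a vector $\bw\in\R_+^n$, which starts at $\one=(1,\ldots,1)$ and changes only during rounds. Let $Q$ be the orthogonal projection onto the complement of $k$ leading eigenvectors of $C_0$, with $Q=0$ if $\dim\cV\le k$, and let $\tau_j=\|Q\varphi_j\|^2/(d-k)$. We define the following functions of $\bw$:
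\[
C=\sum_{j=1}^nw_j\varphi_j\varphi_j^\top,\qquad
\Lambda=\nu+\sum_{j=1}^nw_j\tau_j,\qquad
N=C+\Lambda I,\qquad
h_j=\varphi_j^\top N^{-1}\varphi_j .
\]
They serve only in the analysis. The functions $\Lambda$ and $N$ are affine, and
\begin{equation}\label{eq:Lambda0}
\Lambda(\one)=\nu+\frac{T_k}{d-k}.
\end{equation}
Let $\theta_1=\theta/(1-\eta)$. We say that a pair $(\bw,i)$ is \emph{admissible} if $w_ih_i(\bw)\le\theta_1$. Write $h_i^0$ for the value of $h_i$ at $w_i=0$, the other coordinates being fixed, and let $0<t\le t'$. Then $N|_{w_i=t'}\preceq(t'/t)N|_{w_i=t}$, so $w_ih_i$ is nondecreasing in $w_i$, while $h_i\le h_i^0$ is nonincreasing. The admissible values of $w_i$ therefore form an interval that contains $0$, called an \emph{admissible interval}.

\begin{lemma}\label{lem:admissible}
For all $\bw$ and $j$, we have $\tau_j\le2\Lambda h_j$. At an admissible pair,
\begin{equation}\label{eq:small}
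w_i\varphi_i\varphi_i^\top\preceq\theta_1N
\qquad\text{and}\qquad
w_i\tau_i\le2\theta_1\Lambda .
\end{equation}
If a round selects $i$ in the state $\bw$, then the corresponding admissible interval contains $[0,\,w_i/(1-\eta)]$.
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality gives $\varphi_j\varphi_j^\top\preceq h_jN$. Therefore
\[
\|Q\varphi_j\|^2\le h_j\|QNQ\|\le h_j\big(\Lambda+\tr(QC)\big)\le h_j\Lambda\,(1+d-k).
\]
Dividing by $d-k\ge1$ gives $\tau_j\le2\Lambda h_j$, and \eqref{eq:small} follows.

Consider now a round. If $\mu>0$ and the minimum in \eqref{eq:mu} is attained at $k^*$, the scores sum to
\[
\sum_j\frac{\sigma_j}{\sigma_j+\mu}\le k^*+\frac1\mu\sum_{j>k^*}\sigma_j=d .
\]
If $\mu=0$, they sum to the rank of $G$, which is then less than $d$. In both cases, $\ell_i\le\theta$. Let $\widehat C\preceq C$ be the sum of the $w_j\varphi_j\varphi_j^\top$ over the current atoms. The singular value decomposition shows that $\widehat C$ and $G$ have the same nonzero eigenvalues, and that $\ell_i=w_i\varphi_i^\top(\widehat C+\mu I)^\dagger\varphi_i$. Since $\varphi_i$ is in the range of $\widehat C$, we get $w_i\varphi_i\varphi_i^\top\preceq\theta(\widehat C+\mu I)$. Ky Fan's principle gives $\mu\le\tr(Q\widehat C)/(d-k)\le\Lambda$, so that $\widehat C+\mu I\preceq N$ and $w_ih_i\le\theta$. As $h_i$ is nonincreasing in $w_i$, the value $w_i/(1-\eta)$ is admissible.
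\end{proof}

Let $\bw^{(R)}$ be the state after $R$ rounds, kept constant once the rounds of instant $n$ are over. It takes finitely many values. Each round ends its instant with probability $\eta$. Hence, almost surely, $\bw^{(R)}$ equals the final state $\bw^{(\infty)}$ for all large $R$.

\begin{lemma}\label{lem:jensen}
If $f:\R_+^n\to\R$ is concave on every admissible interval, then $\E f(\bw^{(R)})\le f(\one)$ for every finite $R$.
\end{lemma}

\begin{proof}
Given the past, a round changes one coordinate, preserves its mean, and keeps it in its admissible interval by Lemma~\ref{lem:admissible}. It remains to apply Jensen's inequality to each round.
\end{proof}

In the final state, the range of $C$ is the span of the dictionary. By diagonalizing $C$, we obtain for any $s>0$
\begin{equation}\label{eq:ridge}
I-\cP\preceq s\Lambda\,(C+s\Lambda I)^{-1}\qquad\text{at }\bw^{(\infty)} .
\end{equation}
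Lemma~\ref{lem:jensen} does not apply directly, because the inverse of an affine function is convex. Lemma~\ref{lem:curved} of the Appendix overcomes this. It replaces an affine function by two nearby functions that are strongly curved, in opposite directions, on the admissible intervals.

\section{Approximation of a feature}\label{sec:feature}

We first bound the error on an arbitrary feature, and compare the result with \eqref{eq:old} for each threshold criterion. We then consider all features simultaneously, the empirical mean, and the principal axes. Unless stated otherwise, $\cP$ refers to the dictionary of the budget criterion at the end of instant $n$, and expectations are over its random choices. For $0\le k<d$ and $134\sqrt\theta<1$ respectively, we set
\[
\Delta_k=\frac{\theta\,T_k}{d-k}=\frac{T_k}{(m+1)(1-k/d)},
\qquad
c_\theta=\frac1{1-134\sqrt\theta}.
\]

\begin{theorem}[Error on any feature]\label{th:main}
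Suppose that $134\sqrt\theta<1$. For every stream, every instant $n$, every $\balpha\in\R^n$ and every integer $0\le k<d$, the budget criterion satisfies
\[
\E\,\|(I-\cP)\psi\|^2\le c_\theta\,\Delta_k\,\|\balpha\|^2 .
\]
In particular, for $k\ge1$ and $m/k$ large enough, the choice $d=\lceil k^{2/3}m^{1/3}\rceil$ gives \eqref{eq:headline}.
\end{theorem}

\begin{proof}
Let $q=1/(12\eta)>11$ and $a=1/(2q+1)$, so that $(1+a)/(1-a)=1+1/q$. We have $3\theta_1\le a/(21q)$, because
\[
63\,q(2q+1)\,\theta_1=\frac78\cdot\frac{1+6\eta}{1-\eta}\le1 .
\]
We apply Lemma~\ref{lem:curved} to $N$, with $A_j=\varphi_j\varphi_j^\top+\tau_jI$, and to the scalar $\Lambda$, with $A_j=\tau_j$. By \eqref{eq:small}, its condition \eqref{eq:condition} holds at every admissible pair. We obtain smooth functions with
\[
(1-a)N\preceq N_-\preceq N\preceq N_+\preceq(1+a)N,
\qquad
(1-a)\Lambda\le\Lambda_-\le\Lambda\le\Lambda_+\le(1+a)\Lambda,
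\]
which satisfy, at every admissible pair $(\bw,i)$,
\begin{equation}\label{eq:curvature}
\pm N_\pm''\succeq q\,N_\pm'N_\pm^{-1}N_\pm',
\qquad
\pm\Lambda_\pm''\ge q\,(\Lambda_\pm')^2/\Lambda_\pm .
\end{equation}
Here and below, primes are derivatives with respect to $w_i$ at such a pair.

\emph{Step 1: a majorant of the error.} Define
\[
z=\sum_j(1-w_j)\alpha_j\varphi_j,\qquad U=z^\top N_+^{-1}z,\qquad F=\Lambda_-U .
\]
Then $F\ge0$ and $F(\one)=0$. In the final state, $\psi-z$ is a combination of atoms. Thus \eqref{eq:ridge} gives
\begin{equation}\label{eq:majorant}
\|(I-\cP)\psi\|^2=\|(I-\cP)z\|^2\le\Lambda\,z^\top N^{-1}z\le(1+1/q)\,F(\bw^{(\infty)}).
\end{equation}
To bound $F''$, let $y=N_+^{-1}z$ and
\[
u=\|N_+^{-1/2}z'\|,\qquad v=\|N_+^{-1/2}N_+'y\|,\qquad \xi=|\Lambda_-'|\sqrt U/\Lambda_- .
\]
Since $z''=0$ and $y^\top N_+y=U$, differentiation and \eqref{eq:curvature} give
\begin{align*}
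|U'|&=|y^\top(2z'-N_+'y)|\le\sqrt U\,(2u+v),\\
U''&=2\,\|N_+^{-1/2}(z'-N_+'y)\|^2-y^\top N_+''y\le2(u+v)^2-qv^2 .
\end{align*}
We insert these bounds in $F''=\Lambda_-''U+2\Lambda_-'U'+\Lambda_-U''$, which yields
\[
\frac{F''}{\Lambda_-}\le-q\xi^2+2\xi(2u+v)+2(u+v)^2-qv^2
\le2(u+v+\xi)^2-qv^2-q\xi^2
\le\frac{2q}{q-4}\,u^2 .
\]
The last step is the Cauchy--Schwarz inequality, with $\frac{q-4}{2q}+\frac1q+\frac1q=\frac12$. As $z'=-\alpha_i\varphi_i$, we have $u^2\le\alpha_i^2h_i$, and therefore
\begin{equation}\label{eq:F2}
F''\le\frac{2q}{q-4}\,\alpha_i^2\,\Lambda h_i .
\end{equation}

\emph{Step 2: a compensator for each sample.} Let $\zeta=(1+1/q)\,e^{1/q}\,\theta_1$, and note that $\zeta\le2\theta$. For each $j$, we construct a function $\Gamma_j$ such that
\begin{itemize}
\item[(a)] $0\le\Gamma_j\le\zeta\,w_j\Lambda$ on $\R_+^n$;
\item[(b)] $\Gamma_j$ is convex on the admissible intervals of every coordinate $i\ne j$;
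\item[(c)] $\Gamma_j''\ge2\,\frac{q-3}{q+1}\,\Lambda h_j$ on the admissible intervals of the coordinate $i=j$.
\end{itemize}
If $\varphi_j=0$, we take $\Gamma_j=0$. Otherwise, let $\bar h=\varphi_j^\top N_-^{-1}\varphi_j>0$ and $\bar\theta=\theta_1/(1-a)$, and set
\[
\Gamma_j=w_j\,\Lambda_+\,\chi(w_j\bar h),
\qquad
\chi(t)=\begin{cases}t&\text{if }t\le\bar\theta,\\[2pt]
\bar\theta\exp\Big(\dfrac{1-(\bar\theta/t)^q}{q}\Big)&\text{if }t>\bar\theta.\end{cases}
\]
Property (a) holds because $0\le\chi\le e^{1/q}\bar\theta$. With $y=N_-^{-1}\varphi_j$, we have $\bar h'=-y^\top N_-'y$. Hence \eqref{eq:curvature} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:h2}
\bar h''=2\,\|N_-^{-1/2}N_-'y\|^2-y^\top N_-''y\ge(q+2)\,\|N_-^{-1/2}N_-'y\|^2\ge(q+2)\,(\bar h')^2/\bar h .
\end{equation}

To prove (b), we may assume that $w_j>0$. By \eqref{eq:h2}, $\bar h^{-q}$ is concave on the interval. Moreover,
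\[
\log\chi(w_j\bar h)=\log\bar\theta-\frac1q\,\phi\big((\bar\theta/w_j)^q\,\bar h^{-q}\big),
\]
where $\phi(t)=t-1$ for $t\le1$ and $\phi(t)=\log t$ for $t\ge1$. Since $\phi$ is concave and increasing, $\log\chi(w_j\bar h)$ is convex. So is $\log\Lambda_+$, by \eqref{eq:curvature}. Thus $\Gamma_j$ is log-convex, hence convex.

To prove (c), observe that $w_j\bar h\le w_jh_j/(1-a)\le\bar\theta$ on the interval. There, $\Gamma_j=w_j^2f$ with $f=\Lambda_+\bar h\ge\Lambda h_j$. Let $t_1=\Lambda_+'/\Lambda_+$ and $t_2=\bar h'/\bar h$, so that $f'/f=t_1+t_2$. From \eqref{eq:curvature} and \eqref{eq:h2},
\[
\frac{f''}{f}\ge qt_1^2+2t_1t_2+qt_2^2\ge\frac{q+1}2\,(t_1+t_2)^2 .
\]
With $t=w_jf'/f$, it follows that
\[
\frac{\Gamma_j''}{f}\ge2+4t+\frac{q+1}2\,t^2\ge2-\frac8{q+1}=2\,\frac{q-3}{q+1}.
\]

\emph{Step 3: expectations.} In this step, all functions are evaluated at $\bw^{(R)}$, with $R$ finite. Let $c_0=\frac{q(q+1)}{(q-4)(q-3)}$. By \eqref{eq:F2}, (b) and (c), the function $F-c_0\sum_j\alpha_j^2\Gamma_j$ is concave on every admissible interval. It is nonpositive at $\one$, so Lemma~\ref{lem:jensen} gives
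\begin{equation}\label{eq:EF}
\E F\le c_0\sum_j\alpha_j^2\,\E\Gamma_j .
\end{equation}
The function $\tau_jw_j^2-3\Gamma_j$ is also concave on every admissible interval. For $i\neq j$, this is (b). For $i=j$, Lemma~\ref{lem:admissible}, (c) and $q\ge11$ give $2\tau_j\le4\Lambda h_j\le3\Gamma_j''$. Consequently, $\tau_j(\E w_j^2-1)\le3\,\E\Gamma_j$.

For $l\ne j$, the functions $w_j$ and $w_jw_l$ are affine in each coordinate. Lemma~\ref{lem:jensen}, applied to them and to their opposites, shows that they have mean $1$. Hence (a) gives
\[
\E\Gamma_j\le\zeta\,\E[w_j\Lambda]=\zeta\big(\Lambda(\one)+\tau_j(\E w_j^2-1)\big)\le\zeta\Lambda(\one)+3\zeta\,\E\Gamma_j .
\]
Together with \eqref{eq:EF}, this yields
\[
\E F\le\frac{c_0\,\zeta}{1-3\zeta}\,\Lambda(\one)\,\|\balpha\|^2 .
\]

\emph{Step 4: conclusion.} By Fatou's lemma, the last bound also holds at $\bw^{(\infty)}$. We insert it in \eqref{eq:majorant}. The resulting constant is
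\[
\Big(1+\frac1q\Big)\frac{c_0\,\zeta}{1-3\zeta}
=\frac{(1+1/q)^3\,e^{1/q}\,\theta}{(1-4/q)(1-3/q)(1-\eta)(1-3\zeta)}
\le\frac{\theta}{1-11/q-\eta-3\zeta}\le c_\theta\,\theta ,
\]
where we used $(1+1/q)^3e^{1/q}\le e^{4/q}\le1/(1-4/q)$, then $11/q=132\eta$ and $3\zeta\le6\eta^2\le\eta$. The dictionary does not depend on $\nu$, so we may let $\nu\to0$ in \eqref{eq:Lambda0}, which proves the bound. For the stated choice of $d$, both $\sqrt\theta$ and $k/d$ are $O((k/m)^{1/3})$, which gives \eqref{eq:headline}.
\end{proof}

The next result expresses this bound with the quantities of \cite{Honeine}. The budget criterion is not told which threshold criterion it is compared with, nor the value of the threshold.

\begin{theorem}[Comparison with the threshold criteria]\label{th:compare}
Suppose that $134\sqrt\theta<1$, and that $k\le d/2$ of the $n$ samples span a subspace within $\epsilon$ of every sample. Then the budget criterion satisfies
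\[
\E\,\|(I-\cP)\psi\|^2\le\frac{2c_\theta}{m+1}\,(n-k)\,\epsilon^2\,\|\balpha\|^2 .
\]
If these $k$ samples are the ones retained by a threshold criterion, one may take
\begin{itemize}
\item $\epsilon^2=\delta^2$ for the distance and the approximation criteria;
\item $\epsilon^2=1-\gamma^2$ for the coherence criterion with a unit-norm kernel;
\item $\epsilon^2=1-\gamma^2/(k(1+2\gamma))$ for the Babel criterion with a unit-norm kernel.
\end{itemize}
\end{theorem}

\begin{proof}
Ky Fan's principle, applied to $C_0$ and to the complement of this subspace, gives $T_k\le(n-k)\epsilon^2$. The bound then follows from Theorem~\ref{th:main}. The first two values of $\epsilon$ are immediate from the definitions. Let $\varphi_t$ be discarded by the Babel criterion, and let $f$ be the sum of the atoms present at that instant, each multiplied by the sign of its inner product with $\varphi_t$. Then $f^\top\varphi_t>\gamma$. Each atom passed the test against the earlier ones, so $\|f\|^2\le k(1+2\gamma)$. Projecting $\varphi_t$ onto $f$ gives the last value.\footnote{We rederive these values because those of \cite[Theorem~8]{Honeine} rest on identifying the largest inner product with a unit vector of a subspace with the squared norm of the projection, whereas it equals the norm. The bound \eqref{eq:old} is not affected.}
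\end{proof}

The bound \eqref{eq:old} is thus divided by a quantity of order $m$. The gain in Theorem~\ref{th:main} may be much larger, since $T_k$ can be far below $(n-k)\epsilon^2$. In the example of Section~\ref{sec:setting}, we have $T_2=0$, and the error vanishes as soon as $d\ge3$.

\subsection{Approximation of all features simultaneously}

The bound \eqref{eq:old} also covers features that are chosen after the dictionary. To address this case, let
\[
W=\sup_{\balpha\ne0}\frac{\|(I-\cP)\psi\|^2}{\|\balpha\|^2}=\big\|C_0^{1/2}(I-\cP)\,C_0^{1/2}\big\| .
\]

\begin{theorem}[Error on the worst feature]\label{th:uniform}
Let $p\ge3$ be an integer with $700(p+1)\theta\le1$. For every stream, every $n$, every $0\le k<d$ and every $\rho\in(0,1)$, we have with probability at least $1-\rho$
\[
W\le860\,(p+1)\,(m/\rho^2)^{1/p}\,\Delta_k .
\]
\end{theorem}

\begin{proof}
Let $s=700(p+1)\theta\le1$ and $\widetilde N=C+s\Lambda I$, so that $N\preceq\widetilde N/s$. At an admissible pair, \eqref{eq:small} gives
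\[
w_i(\varphi_i\varphi_i^\top+s\tau_iI)\preceq\frac{3\theta_1}s\,\widetilde N,
\qquad
w_i\tau_i\le\frac{3\theta_1}s\,\Lambda .
\]
Since $\eta<1/52$, we have $\theta_1\le1.02\,\theta$ and $3\theta_1/s\le1/(210(p+1))$. Lemma~\ref{lem:curved} therefore applies to $\widetilde N$ and to $\Lambda$, with $a=1/10$ and $q=p+1$. Let $\widetilde N_+$ and $\Lambda_-$ be the resulting functions, and let $H=C_0^{1/2}\widetilde N_+^{-1}C_0^{1/2}$, which is positive definite on $\cV$.

For $Y=\widetilde N_+^{-1}$, we have $Y''=2Y'Y^{-1}Y'-Y\widetilde N_+''Y\preceq-(p-1)Y'Y^{-1}Y'$. By congruence, $H''\preceq-(p-1)H'H^{-1}H'$. Moreover,
\[
(\tr H^p)''=p\,\tr(H^{p-1}H'')+p\sum_{l=0}^{p-2}\tr(H^lH'H^{p-2-l}H').
\]
Each term of the sum is at most $\tr(H^{p-1}H'H^{-1}H')$. This is seen in an eigenbasis of $H$ from the inequality
\[
x^ly^{p-2-l}+x^{p-2-l}y^l\le x^{p-1}y^{-1}+x^{-1}y^{p-1}\qquad(x,y>0),
\]
which is equivalent to $(x^{l+1}-y^{l+1})(x^{p-1-l}-y^{p-1-l})\ge0$. Hence $\tr H^p$ is concave on the admissible intervals. So is $\Lambda_-^p$, because $q\ge p-1$. At the initial state, $H\preceq I$, and
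\[
\tr H(\one)^p\le\sum_j\frac{\lambda_j}{\lambda_j+s\Lambda(\one)}\le k+\frac{d-k}s\le\frac ds\le m .
\]
By Lemma~\ref{lem:jensen} and Fatou's lemma, $\E\tr H^p\le m$ and $\E\Lambda_-^p\le\Lambda(\one)^p$ in the final state. There, \eqref{eq:ridge} gives $W\le\frac{11}9\,s\Lambda_-(\tr H^p)^{1/p}$. The Cauchy--Schwarz inequality, followed by $\nu\to0$, yields
\[
\E\,W^{p/2}\le\big(860\,(p+1)\,\Delta_k\big)^{p/2}\sqrt m .
\]
Markov's inequality concludes the proof.
\end{proof}

With $p$ and $\rho$ fixed, and with $m$ a large enough constant multiple of $d=2k$, this improves \eqref{eq:old} on all features by a factor of order $m^{1-1/p}$. With $p$ of order $\log(m/\rho)$, it gives $W=O(\Delta_k\log(m/\rho))$, and neither the bound nor its hypothesis involves $\log n$. Unlike the guarantee of \cite{SQUEAK}, which covers all instants up to $n$ at once, this one concerns any given instant.

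\subsection{Approximation of the empirical mean}

The empirical mean $\psi=\frac1n\sum_j\varphi_j$ has $\|\balpha\|^2=1/n$, so its expected quadratic error is at most $c_\theta\Delta_k/n$. Under the assumptions of Theorem~\ref{th:compare}, we get
\[
\E\,\|(I-\cP)\psi\|^2\le\frac{2c_\theta}{m+1}\Big(1-\frac kn\Big)\epsilon^2 ,
\]
to be compared with $(1-k/n)^2\epsilon^2$ in \cite{Honeine}. The mean also shows that the leading constant of \eqref{eq:headline} is optimal. The example is the classical one for column selection \cite{DV}.

\begin{theorem}[Lower bound for any selection]\label{th:lower}
Let $1\le k\le m<n$ and $0<c<1$. Consider $n$ samples with $\kappa(\bx_i,\bx_i)=1$ and $\kappa(\bx_i,\bx_j)=c$ for $i\ne j$, such as the vertices of a regular simplex with a Gaussian kernel. For every dictionary of at most $m$ of these samples, the empirical mean satisfies
\[
\|(I-\cP)\psi\|^2\ge c\,\Big(1-\frac mn\Big)^2\,\frac{T_k}m\,\|\balpha\|^2 .
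\]
\end{theorem}

\begin{proof}
We may assume that there are exactly $m$ atoms. The Gram matrix of the samples is $(1-c)I+c\one\one^\top$, so $T_k\le n(1-c)$. The Gram matrix of the residuals of the $n-m$ other samples is the Schur complement
\[
(1-c)I+\frac{c(1-c)}{1-c+mc}\,\one\one^\top\succeq\frac{c(1-c)}m\,\one\one^\top .
\]
The quadratic error is therefore at least $c(1-c)(n-m)^2/(mn^2)$, which gives the claim.
\end{proof}

The factor $c(1-m/n)^2$ can be arbitrarily close to $1$. Hence, as $m/k$ grows, reading the samples only once costs nothing in the leading term of this worst-case bound.

\subsection{Approximation of the principal axes}

For $\lambda_j>0$, the $j$-th principal axis is $\psi_j=\lambda_j^{-1/2}\sum_iu_{j,i}\varphi_i$, where $u_1,u_2,\ldots$ are orthonormal eigenvectors of the Gram matrix. As in \cite{Honeine}, no centering step is applied. Our eigenvalues are not divided by $n$.

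\begin{theorem}[Error on the principal axes]\label{th:pca}
Suppose that $134\sqrt\theta<1$ and $0\le k<d$. Every principal axis satisfies
\[
\E\,\|(I-\cP)\psi_j\|^2\le c_\theta\,\frac{\Delta_k}{\lambda_j}.
\]
Moreover, the span of the dictionary contains a subspace $\mathcal F$ of dimension at most $k$ such that
\[
\E\sum_{i=1}^n\operatorname{dist}(\varphi_i,\mathcal F)^2\le\Big(1+\frac{c_\theta\,k}{(m+1)(1-k/d)}\Big)\,T_k .
\]
\end{theorem}

\begin{proof}
The first bound is Theorem~\ref{th:main} with $\|\balpha\|^2=1/\lambda_j$. In what follows, $j$ ranges over the nonzero eigenvalues. Let $\mathcal F$ be spanned by the $\cP\psi_j$ with $j\le k$. We approximate $\varphi_i=\sum_j\sqrt{\lambda_j}\,u_{j,i}\psi_j$ by $\sum_{j\le k}\sqrt{\lambda_j}\,u_{j,i}\cP\psi_j$. Since the $u_j$ are orthonormal, the quadratic errors add up to
\[
\sum_{j\le k}\lambda_j\|(I-\cP)\psi_j\|^2+T_k ,
\]
whose expectation is at most $kc_\theta\Delta_k+T_k$.
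\end{proof}

Kernel principal component analysis on all the samples has error exactly $T_k$. With $d$ chosen as in Theorem~\ref{th:main}, a factor $1+\varepsilon$ is thus reached in expectation, for small $\varepsilon$, with
\[
m=\big(1+O(\varepsilon^{1/3})\big)\,\frac k\varepsilon
\]
atoms selected in one pass. This should be compared with the $O(k\log k+k/\varepsilon)$ samples of \cite{CMM}. The leading term $k/\varepsilon$ is necessary even offline \cite{GS}.

\section{Final remarks}\label{sec:final}

We showed that a criterion which reads the stream once, and keeps only $m$ weighted samples, approximates every feature to leading order as well as volume sampling does. The product $(n-k)\epsilon^2$ of \cite{Honeine} is replaced by $T_k/m$, and the leading constant is optimal.

The results have some limits. The criterion is randomized and removes atoms, and the stream must not depend on its random choices. As in \cite{Honeine}, the bounds concern the projection of a feature, whose computation needs the values of that feature at the atoms. The numerical constants are large and have not been optimized: Theorem~\ref{th:main} requires $m+1>134^2d$. In particular, we do not treat the range where $k$ is close to $m$, which volume sampling covers. Whether the bound $T_k/(m-k)$ can be attained in one pass over this whole range is left open.

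\appendix

This appendix constructs the curved functions used in Section~\ref{sec:feature}. Bounding a martingale through a majorant that is concave along the allowed moves is the method of Burkholder \cite{Burkholder}. Our construction is built on the map $(B,D)\mapsto BD^{-1}B$, whose joint convexity is classical \cite{LiebRuskai}.

\begin{lemma}\label{lem:curved}
Let $A_0\succ0$ and $A_1,\ldots,A_n\succeq0$ be symmetric matrices of the same order, and let $N(\bw)=A_0+\sum_jw_jA_j$. Let $0<a\le1/10$ and $q\ge4$. There exist smooth symmetric matrix functions $N_+$ and $N_-$ on $\R_+^n$ such that
\[
(1-a)N\preceq N_-\preceq N\preceq N_+\preceq(1+a)N
\]
everywhere, and with the following property. At every pair $(\bw,i)$ satisfying
\begin{equation}\label{eq:condition}
w_iA_i\preceq\frac a{21q}\,N(\bw),
\end{equation}
the derivatives with respect to $w_i$ satisfy $\pm N_\pm''\succeq q\,N_\pm'N_\pm^{-1}N_\pm'$.
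\end{lemma}

\begin{proof}
Let $\vartheta=a/(21q(1-a))$ and $b=2\vartheta$. The construction is iterative. Suppose that $M$ is a smooth symmetric function with $(1-a)N\preceq M\preceq N$, in one of two cases:
\begin{itemize}
\item[(i)] $M=N$, in which case we set $\omega=1$;
\item[(ii)] for some $r\ge4$, we have $-M''\succeq r\,M'M^{-1}M'$ at all pairs satisfying \eqref{eq:condition}, in which case we set $\omega=r/2$.
\end{itemize}
Define
\[
B_j=w_jA_j,\qquad D_j=bM+B_j,\qquad R_j=D_j^{-1}B_j,\qquad
S=\sum_{j=1}^nB_jD_j^{-1}B_j,\qquad M_\pm=N\pm aS .
\]
Since $D_j\succeq B_j$, we have $0\preceq B_jD_j^{-1}B_j\preceq B_j$. Thus $0\preceq S\preceq N$, and $M_\pm$ satisfy the required ordering. We claim that, under \eqref{eq:condition},
\begin{equation}\label{eq:boost}
\pm M_\pm''\succeq\min(q,4\omega)\,M_\pm'M_\pm^{-1}M_\pm' .
\end{equation}
The lemma follows from this claim. Indeed, we start from $M=N$ and repeatedly replace $M$ by $M_-$. The constant in \eqref{eq:boost} is $4$ after the first iteration, and each further iteration turns $r$ into $\min(q,2r)$. It equals $q$ after finitely many iterations, and we then take $N_\pm=M_\pm$.

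To prove the claim, fix a pair satisfying \eqref{eq:condition}. Differentiation gives
\begin{align}
S'&=\sum_j\big(B_j'R_j+R_j^\top B_j'-R_j^\top D_j'R_j\big),\label{eq:S1}\\
S''&=\sum_j\Big(2\,(B_j'-D_j'R_j)^\top D_j^{-1}(B_j'-D_j'R_j)-b\,R_j^\top M''R_j\Big).\label{eq:S2}
\end{align}
The construction and the claim are preserved under congruence by a constant invertible matrix. We may therefore assume that $M=I$ at the point under study. Then $I\preceq N\preceq I/(1-a)$ and $B_i\preceq\vartheta I$. Each $R_j$ is symmetric, with $0\preceq R_j\preceq I$ and $I-R_j=bD_j^{-1}$. The matrix $A=A_i$ commutes with $B_i$, $D_i$ and $R_i$. Fix a vector $y$, and set
\[
u=\|D_i^{-1/2}A(I-R_i)y\|,\qquad g_j=b\,\|D_j^{-1/2}M'R_jy\|,\qquad g^2=\sum_jg_j^2 .
\]

On the one hand, we bound the second derivative from below. We have $B_j'-D_j'R_j=B_j'(I-R_j)-bM'R_j$, where $B_i'=A$ and $B_j'=0$ for $j\ne i$. Hence \eqref{eq:S2} gives
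\[
y^\top S''y\ge2(u-g_i)^2+2\sum_{j\ne i}g_j^2-b\sum_jy^\top R_jM''R_jy .
\]
In case (i), $M''=0$ and $M'=A$. The identity $bR_i=B_i(I-R_i)$ then gives $g_i\le\vartheta u\le u/4$, so that $2(u-g_i)^2\ge u^2+g_i^2$. In case (ii), $D_j\succeq bI$ gives
\[
-b\,y^\top R_jM''R_jy\ge rb\,\|M'R_jy\|^2\ge r\,g_j^2 ,
\]
while $2(u-g_i)^2\ge u^2-2g_i^2$ and $r-2\ge r/2$. In both cases,
\begin{equation}\label{eq:second}
y^\top S''y\ge u^2+\omega g^2 .
\end{equation}

On the other hand, we bound the first derivative from above. Expression \eqref{eq:S1} becomes
\[
S'=(2R_i-R_i^2)A-b\sum_jR_jM'R_j ,
\]
where $0\preceq2R_i-R_i^2\preceq I$. Since $S=\sum_jR_jD_jR_j$, every unit vector $x$ satisfies
\[
\Big|b\sum_jx^\top R_jM'R_jy\Big|\le\sum_j\|D_j^{1/2}R_jx\|\,g_j\le(x^\top Sx)^{1/2}g\le\frac g{\sqrt{1-a}} .
\]
Moreover, $u=b\|D_i^{-3/2}Ay\|$ and $D_i\preceq3\vartheta I$, so $\|Ay\|^2\le\frac{27}4\vartheta u^2$. As $M_\pm'=A\pm aS'$, we get
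\[
\|M_\pm'y\|\le(1+a)\sqrt{27\vartheta/4}\;u+\frac{a}{\sqrt{1-a}}\;g .
\]

Finally, we use $M_\pm\succeq(1-a)I$, the Cauchy--Schwarz inequality, $a\le1/10$ and \eqref{eq:second} to obtain
\begin{align*}
y^\top M_\pm'M_\pm^{-1}M_\pm'y
&\le a\left(\frac{27(1+a)^2}{84(1-a)^2\,q}+\frac a{(1-a)^2\,\omega}\right)(u^2+\omega g^2)\\
&\le\Big(\frac1{2q}+\frac1{8\omega}\Big)\,a\,y^\top S''y .
\end{align*}
Since $aS''=\pm M_\pm''$ and $\frac1{2q}+\frac1{8\omega}\le1/\min(q,4\omega)$, this proves \eqref{eq:boost}.
\end{proof}

\end{document}
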